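\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cM}{\mathcal M}
\newcommand{\vol}{\operatorname{vol}}

\title{Larger Sets for Harder Inputs:\\ The Exact Price of Faithful Conformal Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conformal prediction is expected to return small sets, and to return larger sets for harder inputs. These goals conflict: even with the true class probabilities, the most efficient score can report its lowest uncertainty where the label is uniformly random. We determine exactly what it costs to prevent such reversals. Call a conformal contour \emph{faithful} if its integrated uncertainty summaries, on average, never decrease when the conditional label law becomes more uniform in the sense of majorisation. For the Tsallis summary of order $q\in[0,1]$, the worst-case ratio between the best faithful contour and the best valid contour is exactly $4/(3-q)$. This is $4/3$ for integrated excess set size and $2$ for the generalised Hartley measure. Given the true probabilities, an explicit split-conformal score with no tuning parameter attains this ratio for every number of labels, and no method can guarantee less. At a fixed error level we obtain the exact trade-off between error and size; in particular, doubling the level suffices to match the size of any competitor. The guarantees extend to region volumes in regression. By contrast, conditional coverage has an unbounded price, and so does making the contour follow any single entropy.
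\end{abstract}

\section{INTRODUCTION}

Conformal prediction~(CP) converts the output of a classifier into one p-value per label, and hence into nested sets $C_t(x)$ with coverage at least $1-t$~\citep{vovk2005}. A large set is routinely taken to mean that the input $x$ is hard. \citet{chau2026} refined this reading. They attach a credal set to the vector of p-values, the \emph{contour}, and rank inputs by uncertainty measures of that set, most of which integrate a penalty on $|C_t(x)|$ over $t$. In their experiments the quality of the ranking varies considerably with the nonconformity score. The coverage guarantee says nothing about whether the ranking is right.

It can be wrong even for a perfect model. Take three labels. Let the conditional label law be $(0.6,0.4,0)$ with probability $1-\varepsilon$ and $(\frac13,\frac13,\frac13)$ with probability $\varepsilon$. Apply the size-minimising LAC score of \citet{sadinle2019} to these true probabilities. As the calibration sample grows, the two contours, with their largest entry raised to one, converge to
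\[
 (1,\;0.4+0.6\varepsilon,\;0)\qquad\text{and}\qquad(1,\;\varepsilon,\;\varepsilon).
\]
For small $\varepsilon$, all five summaries evaluated by \citet{chau2026} declare the uniformly random label nearly certain. The fault lies with the score, which saves size by giving up on the hardest inputs. The APS score~\citep{romano2020} avoids such reversals, but its mean summary can exceed the optimum by an arbitrary factor (Proposition~\ref{prop:stronger}). We therefore ask: \emph{How much efficiency must be given up for conformal uncertainty to order inputs correctly?}

We call one input harder than another if its label law is more uniform in the majorisation order, on which Shannon entropy, the Gini index, the Bayes error and all other symmetric concave entropies agree. Our construction rests on one observation. Efficient sets minimise a size penalty plus a multiple of the miscoverage. The minimiser is not monotone in the difficulty of the input, but the minimum \emph{value} is. We return the set of most probable labels whose penalty equals that value.

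\textbf{Contributions.} We prove four groups of results.

\textbf{First}, we introduce the \emph{list-risk score}, computable in linear time after sorting. Its set sizes at every level, and its credal sets, increase along the majorisation order (Theorem~\ref{thm:faithful}).

\textbf{Second}, we show that the price of this property for the Tsallis summary of order $q\in[0,1]$ is exactly $4/(3-q)$. The upper bound holds at every calibration size and never exceeds $2$ for any increasing penalty (Theorem~\ref{thm:upper}). The lower bound applies to all valid methods, including those that know the distribution (Theorem~\ref{thm:price}).

\textbf{Third}, we determine the trade-off at a fixed level. Multiplying the error level by $a\in(1,2]$ limits the loss in excess size to the factor $a^2/\{4(a-1)\}$ (Theorem~\ref{thm:level}), which cannot be lowered for any $a<2$. Both upper bounds extend to regression (Theorem~\ref{thm:regression}).

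\textbf{Fourth}, we show that two other formalisations of adaptivity have unbounded price (Proposition~\ref{prop:stronger}).

\section{PRELIMINARIES}

\textbf{Notation.} Until Section~\ref{sec:regression}, $\cY=\{1,\ldots,K\}$ with $K\geq2$. The law of $Y$ given $X=x$ is $\eta(x)$, and $\hat f(x)$ is a fitted probability vector. The entries of a probability vector $p$ are sorted as $p_{(1)}\geq\cdots\geq p_{(K)}$, with ties resolved by a fixed rule. All statements are conditional on the training data.

\subsection{Split conformal prediction}

\begin{assumption}[Sampling]
The calibration examples $(X_i,Y_i)_{i=1}^n$ and the test example $(X,Y)$ are i.i.d. Auxiliary variables $W_1,\ldots,W_n,W$ are i.i.d.\ uniform on $(0,1)$ and independent of the data.
\end{assumption}

A score is a measurable function $s(x,y,w)$ with values in $(-\infty,\infty]$. With $s_i=s(X_i,Y_i,W_i)$, its split-conformal contour and cuts are
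\[
 \pi_x(y)=\frac{1+\#\{i:s_i\geq s(x,y,W)\}}{n+1},\qquad C_t(x)=\{y:\pi_x(y)>t\}.
\]
Let $\lambda_l$ be the $l$th largest calibration score and $\lambda_0=\infty$. Then
\begin{equation}\label{eq:cuts}
 C_t(x)=\{y:s(x,y,W)\leq\lambda_l\}\qquad\text{for }\tfrac{l}{n+1}\leq t<\tfrac{l+1}{n+1},\quad l=0,\ldots,n.
\end{equation}
We also compare against a much larger class of procedures.

\begin{definition}[Valid contour]
A random vector $\pi\in[0,1]^K$ is a \emph{valid contour} for a given law of $(X,Y)$ if it is independent of $Y$ given $X$ and $\PP\{\pi(Y)\leq t\}\leq t$ for all $t\in[0,1]$. We denote its sorted entries by $\alpha_1\geq\cdots\geq\alpha_K$ and its cuts by $C_t=\{y:\pi(y)>t\}$.
\end{definition}

Split and full CP produce valid contours. The definition also admits procedures that are tailored to one known distribution.

\subsection{Credal summaries and faithfulness}

A contour with maximum one defines the credal set, or \emph{core},
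\[
 \cM=\{P:P(A)\leq\max\nolimits_{y\in A}\pi(y)\text{ for all nonempty }A\subseteq\cY\}.
\]
For a function $g$ on $\{0,\ldots,K\}$ with $g(0)=g(1)=0$, \citet{chau2026} study the \emph{integrated summary}
\begin{equation}\label{eq:summary}
 U_g(\pi)=\int_0^1g(|C_t|)\,dt=\sum_{j=2}^K\{g(j)-g(j-1)\}\,\alpha_j .
\end{equation}
It does not involve $\alpha_1$, so normalising the contour leaves it unchanged. The Tsallis penalties are $g_q(j)=(j^{1-q}-1)/(1-q)$ for $j\geq1$, with $g_1(j)=\ln j$, and $U_q=U_{g_q}/g_q(K)$. Up to scale, $U_0$ is the integrated excess set size, or fuzziness, and $U_1$ is the generalised Hartley measure of the core. The limit $U_\infty=\alpha_2$ is the core's total variation diameter.

We write $U_g^\star$ for the infimum of $\EE\,U_g(\pi)$ over all valid contours, and define $U_q^\star$ likewise.

\begin{definition}[Uncertainty order]
Let $R_p(j)=\sum_{i>j}p_{(i)}$ be the mass missed by the $j$ most probable labels. We write $p\preceq p'$ if $R_p(j)\leq R_{p'}(j)$ for all $j$.
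\end{definition}

Thus $p\preceq p'$ means that $p$ majorises $p'$. Equivalently, $\Phi(p)\leq\Phi(p')$ for every symmetric concave $\Phi$~\citep{marshall2011}.

\begin{definition}[Faithful contour]\label{def:faithful}
A contour is \emph{faithful} if $\eta(x)\preceq\eta(x')$ implies
\begin{equation}\label{eq:faithful}
 \EE[\alpha_j\mid X=x]\leq\EE[\alpha_j\mid X=x'],\qquad j=2,\ldots,K.
\end{equation}
\end{definition}

By \eqref{eq:summary}, this says that every integrated summary with nondecreasing $g$ orders comparable inputs correctly on average. Our main lower bound uses only this weak requirement. Our score satisfies a much stronger one.

\section{FROM LIST RISK TO FAITHFUL CONFORMAL SCORES}

\subsection{The list-risk score}

From now on a \emph{penalty} $g$ satisfies $0=g(0)=g(1)<g(2)<\cdots<g(K)$. We extend $g$ and $R_p$ to $[1,K]$ by linear interpolation, which makes $R_p$ convex and nonincreasing. Suppose that reporting a list $C$ costs $g(|C|)$, and that missing the label costs a further $\lambda\geq0$. The smallest expected cost is the \emph{list risk}
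\begin{equation}\label{eq:risk}
 h_p(\lambda)=\min_{C\subseteq\cY}\bigl\{g(|C|)+\lambda(1-p(C))\bigr\}=\min_{z\in[1,K]}\bigl\{g(z)+\lambda R_p(z)\bigr\}.
\end{equation}
It lies in $[0,g(K)]$, so we may define the fractional size $v_p(\lambda)=g^{-1}(h_p(\lambda))\in[1,K]$.

\begin{definition}[List-risk score]
Let $p=\hat f(x)$ and let $y$ have rank $k$ under $p$. Set $s(x,y,W)=0$ if $k=1$, and
\begin{equation}\label{eq:score}
 s(x,y,W)=\max_{1\leq j<k}\frac{g(k-W)-g(j)}{R_p(j)}\qquad\text{if }k\geq2,
\end{equation}
where division by zero gives $\infty$.
\end{definition}

The top label always has p-value one, so the contour needs no normalisation. Coverage holds for every model, as it does for any split-conformal score.

\begin{proposition}[Prediction sets]\label{prop:sets}
For $\lambda\in[0,\infty)$, the set $\{y:s(x,y,W)\leq\lambda\}$ consists of the $\lfloor v_p(\lambda)+W\rfloor$ most probable labels. Averaged over $W$, its penalty is $h_p(\lambda)$ and the $p$-mass that it misses is $R_p(v_p(\lambda))$. All $K$ scores can be computed in $\mathcal O(K)$ time after sorting.
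\end{proposition}

For the linear penalty $g_0(j)=j-1$, the mean set size is
\begin{equation}\label{eq:soft}
 v_p(\lambda)=1+\sum_{j=2}^K\min\{1,\lambda p_{(j)}\}.
\end{equation}
LAC counts the labels with $\lambda p_y\geq1$. Formula~\eqref{eq:soft} also counts the others fractionally, so that many unlikely labels together enlarge the set.

\begin{theorem}[Ordered cores]\label{thm:faithful}
Use the list-risk score, and fix the calibration scores and $W$. If $\hat f(x)\preceq\hat f(x')$, then
\[
 |C_t(x)|\leq|C_t(x')|\ \text{ for all }t,\qquad \alpha_j(x)\leq\alpha_j(x')\ \text{ for all }j,
\]
and $\cM_x\subseteq\cM_{x'}$ once labels of equal rank are identified. In particular, the contour is faithful when $\hat f=\eta$.
\end{theorem}

Every symmetric, inclusion-monotone measure of the core therefore respects $\preceq$. This includes fixed-level set size, all $U_q$ and entropy imprecision, whichever penalty was used to build the score. One draw of $W$ may be shared by all test inputs, since the coverage and efficiency guarantees concern one test input at a time.

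\subsection{Efficiency over all error levels}

We say that a penalty has \emph{exponent} $\beta\in[0,1]$ if
\begin{equation}\label{eq:exponent}
 g(z+\theta(z'-z))-g(z)\leq\theta^\beta\{g(z')-g(z)\}
\end{equation}
for all integers $1\leq z<z'\leq K$ and all $\theta\in(0,1]$. Every penalty has exponent $0$, and a convex penalty has exponent $1$. For $q\in[0,1]$, the Tsallis penalty $g_q$ has exponent $1-q$ (Appendix~\ref{app:upper}).

\begin{theorem}[Efficiency]\label{thm:upper}
Let $g$ have exponent $\beta$, let $\pi$ be the split-conformal contour of its list-risk score, and let $\delta=\EE\,d_{\mathrm{TV}}(\hat f(X),\eta(X))$. For every $K$, every $n$ and every distribution,
\begin{align}
 \EE\,U_g(\pi)&\leq\frac{4}{2+\beta}\,\EE\,U_g(\pi')+3g(K)\delta,\label{eq:upper1}\\
 \EE\,U_g(\pi)&\leq\frac{4}{2+\beta}\,U_g^\star+g(K)\Bigl(3\delta+\frac1{n+1}\Bigr),\label{eq:upper2}
\end{align}
where $\pi'$ is the split-conformal contour of any other score with the same calibration size.
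\end{theorem}

For the true probabilities and $q\in[0,1]$, inequality~\eqref{eq:upper1} has no remainder:
\[
 \EE\,U_q(\pi)\leq\frac{4}{3-q}\,\EE\,U_q(\pi').
\]
A calibrated model enjoys a similar guarantee. If $\PP\{Y=y\mid\hat f(X)\}=\hat f_y(X)$, we may treat $\hat f(X)$ as the input, so that $\delta=0$. The displayed bound then holds against every score computed from that model, including LAC, APS and their regularised variants under any fixed tuning.

\subsection{Efficiency at a fixed error level}

No constant factor is possible if both methods must use the same single level (Proposition~\ref{prop:levelsharp}). Some slack in the level restores one.

\begin{theorem}[Error--size trade-off]\label{thm:level}
Use the list-risk score with $g=g_0$ and $\hat f=\eta$. Let $1\leq k<l\leq\min\{2k,n\}$ be integers and $a=l/k$. The cuts $C'_t$ of any split-conformal predictor with the same calibration size satisfy
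\[
 \EE\bigl(|C_{l/(n+1)}(X)|-1\bigr)\leq\frac{a^2}{4(a-1)}\;\EE\bigl(|C'_{k/(n+1)}(X)|-1\bigr)_+ .
\]
\end{theorem}

The factor is $4/3$ at $a=4/3$ and $1$ at $a=2$. For example, with $n=999$, the faithful $90\%$ sets have on average no more excess labels than the $95\%$ sets of any score.

\subsection{Regression: volumes that follow dispersion}\label{sec:regression}

\citet{chau2026} show that, for common regression scores, summaries of the core on conformal ranks are constant in $x$. They ask for finite, interpretable summaries that use the geometry of the response space. The list risk provides such summaries.

Let $\cY=\RR^d$ and $\beta\in(0,1]$. For a density $f$, define
\[
 R_f(z)=\inf\Bigl\{1-\int_Cf:\vol(C)\leq z\Bigr\},\qquad h_f(\lambda)=\min_{z\geq0}\{z^\beta+\lambda R_f(z)\},
\]
and write $f\preceq f'$ if $R_f\leq R_{f'}$. In a location--scale family, this is the order of the scales. The rank of a label is replaced by
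\[
 \rho_f(y)=\vol\{y':f(y')>f(y),\text{ or }f(y')=f(y)\text{ and }\|y'\|\leq\|y\|\}.
\]
For a jointly measurable fitted density $f=\hat f_x$, use the deterministic score
\begin{equation}\label{eq:regscore}
 s(x,y)=\sup_{0\leq z<\rho_f(y)}\frac{\rho_f(y)^\beta-z^\beta}{R_f(z)},
\end{equation}
with $\sup\emptyset=0$ and $s(x,y)=\infty$ if $f(y)=0$. Every split-conformal cut below level $1/(n+1)$ is the whole space, so we consider
\[
 V_\beta(x)=\int_{1/(n+1)}^1\vol(C_t(x))^\beta\,dt .
\]

\begin{theorem}[Regression]\label{thm:regression}
\textup{(i)} Suppose that the calibration scores are finite. For $1/(n+1)\leq t<1$, the cut $C_t(x)$ is a highest density region of $\hat f_x$ whose volume is nondecreasing in $\hat f_x$ under $\preceq$. Moreover,
\[
 V_\beta(x)=\frac1{n+1}\sum_{i=1}^nh_{\hat f_x}(s_i)<\infty .
\]
\textup{(ii)} Suppose that $\hat f_x$ is the true conditional density. Then the calibration scores are almost surely finite, and
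\[
 \EE\,V_\beta(X)\leq\frac4{2+\beta}\,\EE\,V'_\beta(X)
\]
for the summary $V'_\beta$ of any split-conformal predictor with the same $n$. The left side is finite if $\EE\|Y\|^{d\beta}<\infty$. For $\beta=1$, Theorem~\ref{thm:level} holds with volume in place of excess size.
\end{theorem}

By comparison, the volume-optimal regions $\{y:f_x(y)\geq c\}$ of a scale family with bounded density become empty when the scale is large.

\subsection{Interpreting the summaries}

Under the list-risk score, the classification summaries have decision-theoretic meanings.

\begin{corollary}[Entropy, abstention and conditional error]\label{cor:meaning}
Fix the calibration scores, let $p=\hat f(x)$, and put $h_p(\infty)=g(K)$.
\begin{enumerate}
\item[(i)] The averaged summary $\EE_WU_g(\pi_x)=\{g(K)+\sum_{i=1}^nh_p(s_i)\}/(n+1)$ is a symmetric concave function of $p$.
\item[(ii)] For fixed $W$, $\alpha_2(x)$ is a nondecreasing function of $1-p_{(1)}$.
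\item[(iii)] If $\hat f=\eta$ and $0<\lambda_l<\infty$, the miscoverage of $C=C_{l/(n+1)}(x)$ given $X=x$ is at most $\EE_W\,g(|C|)/\lambda_l$.
\end{enumerate}
\end{corollary}

By (i), the averaged summary is an uncertainty function in the sense of \citet{degroot1962}. By (ii), with the true probabilities, abstaining when the core's diameter is large is the optimal reject rule of \citet{chow1970}. By (iii), a small mean set size at an input bounds the error at that input.

\section{RELATED WORK}

\textbf{Credal readings of CP.}
\citet{cella2022} and \citet{caprio2025} connect conformal contours to possibility measures and their cores. The integrated summaries, and their use for ranking inputs, are taken from \citet{chau2026}. \citet{zargarbashi2026} relate the difference between full and split set sizes to posterior variance. \citet{dubois2007} compare probability vectors through their possibility transforms and relate the resulting order to majorisation. This is the reason why APS respects $\preceq$.

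\textbf{Efficiency and adaptivity.}
Optimal scores without an order constraint follow from Neyman--Pearson arguments~\citep{vovk2017,sadinle2019,tibshirani2026}. The construction closest to ours is that of \citet{wang2025}. They start from the objective in \eqref{eq:risk}, with a penalty favouring singletons, and turn its nested minimisers into a score by a convex-hull scan. We use the value of the objective instead. Both scores are instances of nested CP~\citep{gupta2022}.

Larger sets for harder inputs are a standard desideratum~\citep[Section~3.1]{angelopoulos2023}. It is usually pursued through conditional coverage and its relaxations~\citep{lei2014,romano2020,kiyani2024}, or through regularised scores and empirical metrics~\citep{angelopoulos2021,huang2024,jang2025}. We know of no earlier bound on the efficiency that must be lost when the ordering itself is imposed.

\textbf{Borrowed ideas.}
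The list risk is an instance of the $K$-functional of interpolation theory~\citep{bennett1988}, and the weights $\min\{1,\lambda p_y\}$ appear in optimal resampling~\citep{fearnhead2003}. The integration step in Theorem~\ref{thm:upper} is a Hardy-type inequality~\citep{hardy1952}. Theorem~\ref{thm:level} parallels the price-of-anarchy and bicriteria bounds of \citet{roughgarden2002}. Lemma~\ref{lem:rank} is a probabilistic form of the scheduling inequalities of \citet{queyranne1993}, and the lower bound pools comparable inputs as \citet{sidney1975} pools jobs under precedence constraints.

\section{CAN FAITHFULNESS BE CHEAPER, OR STRONGER?}

\textbf{The exact price.}
The list-risk score looks at one probability vector at a time. A method that knows the whole population, and needs to be faithful only on that population, has the same worst case.

\begin{theorem}[Price of faithfulness]\label{thm:price}
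For every $q\in[0,1]$,
\[
 \sup\ \frac{\inf\{\EE\,U_q(\pi):\pi\text{ valid and faithful}\}}{U_q^\star}=\frac4{3-q},
\]
where the supremum is over all $K$ and all laws of $(X,Y)$ with $U_q^\star>0$.
\end{theorem}

The case $q=1$ shows that the factor $2$ for general penalties in Theorem~\ref{thm:upper} is also best possible.

\textbf{A fixed level.}
The curve in Theorem~\ref{thm:level} cannot be lowered. Call $(|C|-1)_+$ the excess of a set $C$.

\begin{proposition}[Sharpness of the trade-off]\label{prop:levelsharp}
Let $a\in(1,2)$ and $b<a^2/\{4(a-1)\}$. There are a distribution and a set predictor, with miscoverage $t$ and mean excess $e^\star>0$, for which the following holds. Every randomised set predictor with miscoverage at most $at$, whose conditional mean excess is nondecreasing in $\eta(x)$ under $\preceq$, has mean excess greater than $be^\star$.
\end{proposition}

Letting $a\downarrow1$ shows that the price at a single common level is unbounded. A constant price emerges when sizes are integrated over levels.

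\textbf{Other notions of adaptivity.}
One could instead ask for validity at every input, or ask the contour to follow a complete ranking of inputs, such as that given by Shannon entropy.

\begin{proposition}[Unbounded prices]\label{prop:stronger}
\textup{(i)} For every $\varepsilon\in(0,1)$ there is a distribution on two labels for which every contour that is valid conditionally on $X$ has $\EE\,U_0\geq U_0^\star/\varepsilon>0$.

\textup{(ii)} For every $r\geq1$ there is a distribution on $4^r+1$ labels with the following property. Let $\Phi$ be any real function on the simplex. Every valid contour that satisfies \eqref{eq:faithful} whenever $\Phi(\eta(x))\leq\Phi(\eta(x'))$ has $\EE\,U_0\geq(r/32)\,U_0^\star>0$.
\end{proposition}

Part (i) covers randomised APS with the true probabilities, whose score is uniform and independent of $X$.

\section{SUMMARY AND DISCUSSION}

Conformal uncertainty can respect every comparison on which all entropies agree, at a cost that is bounded independently of the number of labels. The cost is exactly $4/(3-q)$ for the Tsallis summaries between integrated excess size and the generalised Hartley measure, and one formula attains it.

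The results have limits. For $q>1$ we prove only the upper bound $2$, and the lower bounds are proved only for classification. The constants are worst cases over $K$: with two labels, LAC is already faithful. The sets follow the fitted probabilities, so their order is only as accurate as the model. We report no experiments, and the typical cost on real data remains to be measured.

\appendix
\section{PROOFS AND DERIVATIONS}

By \eqref{eq:risk}, each $h_p$ is concave, nondecreasing and $1$-Lipschitz in $\lambda$, with $h_p(0)=0$. The same holds for
\[
 H(\lambda)=\EE\,h_{\eta(X)}(\lambda).
\]
We write $h_p'$ and $H'$ for right derivatives. Dominated convergence gives $H'=\EE\,h'_{\eta(X)}$.

\subsection{Prediction sets and their order}

\begin{proof}[Proof of Proposition~\ref{prop:sets}]
\emph{The sets.} Let $y$ have rank $k\geq2$. Its score is at most $\lambda$ exactly when
\[
 g(k-W)\leq g(j)+\lambda R_p(j)\qquad\text{for all }j<k.
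\]
This is also true if some $R_p(j)$ vanishes, since both conditions then fail. For $j\geq k$ the inequality holds automatically. The condition is therefore $g(k-W)\leq h_p(\lambda)$, that is, $k\leq v_p(\lambda)+W$. The top label is always included, and it satisfies the last inequality too.

\emph{The averages.} The variable $\lfloor v+W\rfloor$ has mean $v$ and takes values in $\{\lfloor v\rfloor,\lceil v\rceil\}$. Both $g$ and $R_p$ are affine between these integers. Their means are thus $g(v)=h_p(\lambda)$ and $R_p(v)$.

\emph{The cost.} Consider the lines $u\mapsto(u-g(j))/R_p(j)$ with $R_p(j)>0$. Each finite score in \eqref{eq:score} is the value of their upper envelope at $u=g(k-W)$, because lines with $j\geq k$ are negative there. The slopes and the evaluation points are both sorted. One stack scan builds the envelope, and a second pass evaluates it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:faithful}]
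If $R_p\leq R_{p'}$, then $h_p\leq h_{p'}$ and $v_p\leq v_{p'}$. Proposition~\ref{prop:sets} and \eqref{eq:cuts} order the sizes of the cuts; an infinite threshold gives $\cY$ at both inputs. Since $\alpha_j>t$ exactly when $|C_t|\geq j$, the sorted p-values are ordered. Every cut is an initial segment of the ranking, so the label of rank $j$ has p-value $\alpha_j$. After labels of equal rank are identified, the two contours are ordered pointwise, and so are their cores. Taking expectations gives \eqref{eq:faithful}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:meaning}]
The formula in (i) follows from \eqref{eq:cuts} and Proposition~\ref{prop:sets}. The first expression in \eqref{eq:risk} is a minimum over a permutation-invariant family of affine functions of $p$, so it is symmetric and concave.

For (ii), the label of rank two has score $(1-W)g(2)/(1-p_{(1)})$, and p-values are nonincreasing in the score.

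For (iii), let $z$ be a minimiser in \eqref{eq:risk} at $\lambda=\lambda_l$. Then $g(z)\leq h_p(\lambda)$, so $z\leq v_p(\lambda)$. Hence $\lambda R_p(v_p(\lambda))\leq\lambda R_p(z)\leq h_p(\lambda)$, and Proposition~\ref{prop:sets} concludes the proof.
\end{proof}

\subsection{A benchmark for all methods}

Define
\begin{equation}\label{eq:benchmark}
 N(t)=\sup_{\lambda\geq0}\{H(\lambda)-\lambda t\},\qquad A=\int_0^1N(t)\,dt=\frac12\int_0^\infty H'(\lambda)^2\,d\lambda .
\end{equation}
The last equality holds because $H'$ is nonincreasing with values in $[0,1]$, so that $N(t)=\int_0^\infty(H'(\lambda)-t)_+\,d\lambda$. The function $N$ is nonnegative, convex and nonincreasing.

For an arbitrary score $s$, let $S=s(X_1,Y_1,W_1)$ and, for $u\in(0,1)$, set
\[
 Q_s(u)=\inf\{\lambda:\PP(S>\lambda)\leq u\},\qquad D_s(u)=\EE\,g\bigl(|\{y:s(X,y,W)\leq Q_s(u)\}|\bigr).
\]
Applying $Q_s$ to a uniform variable gives a variable with the law of $S$. Hence
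\[
 J_s:=\int_0^1D_s(u)\,du=\EE\,g\bigl(|\{y:s(X,y,W)\leq S\}|\bigr).
\]
Let $B_1<\cdots<B_n$ be the order statistics of $n$ independent uniform variables.

\begin{lemma}[Benchmark]\label{lem:benchmark}
For every score $s$, we have $D_s\geq N$ and $A\leq U_g^\star\leq J_s$. Its split-conformal contour satisfies, for $l=1,\ldots,n$,
\begin{equation}\label{eq:finite}
 \EE\,g(|C_{l/(n+1)}(X)|)=\EE\,D_s(B_l),\qquad \EE\,U_g=\frac{g(K)+nJ_s}{n+1}.
\end{equation}
\end{lemma}

\begin{proof}
Let $C$ be a random set that is independent of $Y$ given $X$, with $\PP(Y\notin C)\leq t$. Taking expectations in
\[
 g(|C|)+\lambda\{1-\eta(X)(C)\}\geq h_{\eta(X)}(\lambda)
\]
and optimising over $\lambda$ gives $\EE\,g(|C|)\geq N(t)$. Applied to the cuts of a valid contour, this yields $U_g^\star\geq A$. It also yields $D_s\geq N$, because $\PP\{S>Q_s(u)\}\leq u$.

Since $Q_s$ is nonincreasing, $\lambda_l$ has the law of $Q_s(B_l)$. With \eqref{eq:cuts}, this proves the first identity in \eqref{eq:finite}. Summing over $l$ and adding the term $l=0$ proves the second. Split-conformal contours are valid, so letting $n\to\infty$ gives $U_g^\star\leq J_s$.
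\end{proof}

In particular, $U_g^\star>0$ unless $Y$ is almost surely a function of $X$.

\subsection{Efficiency over all error levels}\label{app:upper}

\emph{Exponent of the Tsallis penalties.} Let $\beta=1-q\in(0,1]$, $z\geq0$, $\ell>0$ and $\theta\in(0,1]$. Increments of a concave function decrease, so
\begin{equation}\label{eq:power}
 (z+\theta\ell)^\beta-z^\beta=\theta^\beta\{(z/\theta+\ell)^\beta-(z/\theta)^\beta\}\leq\theta^\beta\{(z+\ell)^\beta-z^\beta\}.
\end{equation}
The linear interpolant of $g_q$ lies below $z\mapsto(z^\beta-1)/\beta$ and agrees with it at integers. This proves \eqref{eq:exponent}.

The next lemma is the central estimate. Our sets are larger than the minimisers in \eqref{eq:risk}, and it quantifies the coverage that the additional labels buy.

\begin{lemma}[Missed mass]\label{lem:key}
If $g$ has exponent $\beta$, then for every $p$ and every $\lambda>0$,
\[
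 R_p(v_p(\lambda))\leq\int_0^1h_p'(\lambda u^{-\beta})\,du .
\]
\end{lemma}

\begin{proof}
Drop the subscript $p$ and write $v=v(\lambda)$, so that $g(v)=h(\lambda)$. We may assume that $R(v)>0$.

\emph{A price at which the minimisers surround $v$.} Let $\varphi_-(\mu)$ and $\varphi_+(\mu)$ be the minima of $g(z)+\mu R(z)$ over $z\leq v$ and over $z\geq v$. Both are continuous in $\mu$, and $h=\min\{\varphi_-,\varphi_+\}$.

Every $z\geq v$ has $g(z)+\lambda R(z)>g(v)=h(\lambda)$, so $\varphi_-(\lambda)<\varphi_+(\lambda)$. On the other hand, $\varphi_-(\mu)\geq\mu R(v)$ and some $z>v$ has $R(z)<R(v)$, so $\varphi_+(\mu)<\varphi_-(\mu)$ for large $\mu$. The two functions therefore agree at some $\mu>\lambda$.

The smallest and largest minimisers $z_-,z_+$ of $g+\mu R$ then satisfy $z_-\leq v\leq z_+$. They are integers, since the objective is piecewise linear with integer knots. Put
\[
 r=R(z_-)\geq R(v)>0,\qquad \sigma=\frac\lambda\mu,\qquad \tau=\frac{g(v)-g(z_-)}{\mu r}.
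\]
From $g(v)=h(\lambda)\leq g(z_-)+\lambda r$ we get $0\leq\tau\leq\sigma<1$. From $h(\mu)=g(z_-)+\mu r$ we get
\begin{equation}\label{eq:chord}
 \frac{h(\mu)-h(\lambda)}{\mu-\lambda}=r\,\frac{1-\tau}{1-\sigma}\geq r .
\end{equation}
By concavity, $h'(\lambda)\geq r\geq R(v)$. This settles the case $\beta=0$. Now let $\beta>0$ and $\gamma=1/\beta\geq1$.

\emph{An upper bound on the missed mass.} We claim that
\begin{equation}\label{eq:missed}
 R(v)\leq r(1-\tau^\gamma).
\end{equation}
This is an equality if $v=z_-$. Otherwise write $v=z_-+\theta(z_+-z_-)$ with $\theta\in(0,1]$, and $R(z_+)=r(1-c)$ with $c\in[0,1]$. Both endpoints are minimisers, so $g(z_+)-g(z_-)=\mu rc$. Condition~\eqref{eq:exponent} gives $\tau\leq\theta^\beta c$, and hence $\tau^\gamma\leq\theta c^\gamma\leq\theta c$. Convexity of $R$ gives $R(v)\leq r(1-\theta c)$, which proves \eqref{eq:missed}.

\emph{A lower bound on the integral.} Substitute $\zeta=\lambda u^{-\beta}$ and discard the range $\zeta>\mu$:
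\begin{align*}
 \int_0^1h'(\lambda u^{-\beta})\,du
 &\geq\int_\lambda^\mu h'(\zeta)\,\gamma\lambda^\gamma\zeta^{-\gamma-1}\,d\zeta\\
 &\geq\frac{h(\mu)-h(\lambda)}{\mu-\lambda}\,(1-\sigma^\gamma)\\
 &=r(1-\tau)\,\frac{1-\sigma^\gamma}{1-\sigma}\ \geq\ r(1-\tau^\gamma).
\end{align*}
The second line is Chebyshev's integral inequality for two nonincreasing functions. The equality is \eqref{eq:chord}. The last step uses $\tau\leq\sigma$ and the fact that $(1-\sigma^\gamma)/(1-\sigma)$ is nondecreasing in $\sigma$ for $\gamma\geq1$. Together with \eqref{eq:missed}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $s$ be the list-risk score and $c_\beta=4/(2+\beta)\in[4/3,2]$.

\emph{The true probabilities.} Suppose first that $\hat f=\eta$. The observed label has positive probability, so $S$ is almost surely finite. By Proposition~\ref{prop:sets} and Lemma~\ref{lem:key},
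\begin{equation}\label{eq:survival}
 M(\lambda):=\PP(S>\lambda)=\EE\,R_{\eta(X)}\bigl(v_{\eta(X)}(\lambda)\bigr)\leq\int_0^1H'(\lambda u^{-\beta})\,du .
\end{equation}
Proposition~\ref{prop:sets} also gives $J_s=\EE\,H(S)$. The function $\lambda\mapsto H'(\lambda u^{-\beta})$ has $L^2$ norm $u^{\beta/2}\|H'\|_2$, and $\|H'\|_2^2=2A$. By Tonelli's theorem and the Cauchy--Schwarz inequality,
\begin{align*}
 J_s=\int_0^\infty H'(\lambda)M(\lambda)\,d\lambda
 &\leq\int_0^1\!\!\int_0^\infty H'(\lambda)H'(\lambda u^{-\beta})\,d\lambda\,du\\
 &\leq2A\int_0^1u^{\beta/2}\,du=c_\beta A .
\end{align*}

\emph{An arbitrary model.} Let $\tilde H$, $\tilde N$, $\tilde A$ and $\tilde J_s$ refer to the distribution with the same inputs and with labels drawn from $\hat f(X)$. The previous step gives $\tilde J_s\leq c_\beta\tilde A$.

The laws of $S$ under the two distributions are within $\delta$ in total variation, so $J_s\leq\tilde J_s+g(K)\delta$. By \eqref{eq:risk}, $\tilde H(\lambda)\leq H(\lambda)+\lambda\delta$. Hence $\tilde N(t)\leq N(t-\delta)$ for $t\geq\delta$, while $\tilde N\leq g(K)$ everywhere. This gives $\tilde A\leq A+g(K)\delta$, and therefore
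\[
 J_s\leq c_\beta A+3g(K)\delta .
\]

\emph{Finite calibration samples.} Insert this bound in \eqref{eq:finite}. Since $A\leq J_{s'}$ for every score $s'$ and $c_\beta\geq1$, we obtain \eqref{eq:upper1}. Since $A\leq U_g^\star$, we obtain \eqref{eq:upper2}.
\end{proof}

\subsection{Efficiency at a fixed error level}

\begin{proof}[Proof of Theorem~\ref{thm:level}]
\emph{A deterministic threshold.} For the linear penalty, the minimisation in \eqref{eq:risk} separates over the labels of rank at least two. This gives $h_p(\lambda)=\sum_{j\geq2}\min\{1,\lambda p_{(j)}\}$, which is \eqref{eq:soft}. The summands are weights in $[0,1]$ with total $v_p(\lambda)-1$. Among such weights, filling the most probable labels first captures the most mass. Thus
\[
 R_p(v_p(\lambda))\leq\sum_{j\geq2}p_{(j)}(1-\lambda p_{(j)})_+ .
\]
For $u\geq0$ and $a\in(1,2]$,
\[
 u(1-u)_++(a-1)\min\{1,u\}\leq\min\{au,\,a^2/4\}=\frac{a^2}4\min\{1,\,4u/a\}.
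\]
Indeed, the left side equals $u(a-u)$ for $u\leq1$ and $a-1$ for $u\geq1$. Put $u=\lambda\eta_{(j)}(X)$, sum over $j\geq2$ and take expectations. With $M$ as in \eqref{eq:survival}, we find for every $t\geq0$ that
\[
 \lambda M(\lambda)+(a-1)H(\lambda)\leq\frac{a^2}4H(4\lambda/a)\leq\frac{a^2}4N(t)+a\lambda t .
\]
The choice $t=M(\lambda)/a$ gives
\begin{equation}\label{eq:tradeoff}
 H(\lambda)\leq b\,N(M(\lambda)/a),\qquad b=\frac{a^2}{4(a-1)} .
\end{equation}

\emph{The calibrated threshold.} The function $M$ is continuous on $[0,\infty)$. For each $u\in(0,1)$, either $Q_s(u)=0$ or $M(Q_s(u))=u$. In both cases $D_s(u)=H(Q_s(u))\leq bN(u/a)$.

Given $B_l$, the smaller order statistics are those of $l-1$ uniform variables on $(0,B_l)$. Hence $\EE[B_k\mid B_l]=B_l/a$. Jensen's inequality and Lemma~\ref{lem:benchmark} give, for any score $s'$,
\[
 \EE\,D_s(B_l)\leq b\,\EE\,N(B_l/a)\leq b\,\EE\,N(B_k)\leq b\,\EE\,D_{s'}(B_k).
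\]
By \eqref{eq:finite}, this is the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:levelsharp}]
Take $K=L+1$ and two inputs with
\[
 \eta(x_1)=(\tfrac12,\tfrac12,0,\ldots,0)\ \preceq\ \eta(x_2)=(\tfrac12,\tfrac1{2L},\ldots,\tfrac1{2L}).
\]
Let $x_1$ have probability $\omega=2(a-1)/a\in(0,1)$. Reporting the top two labels at $x_1$ and the top label at $x_2$ gives $t=(1-\omega)/2$ and $e^\star=\omega$.

Consider a predictor with conditional mean excesses $e_1\leq e_2$ and overall mean excess $e$. Then $e_1\leq e$ and $(1-\omega)e_2\leq e$. Its miscoverage is at least
\[
 \tfrac12\omega(1-e_1)+\tfrac12(1-\omega)(1-e_2/L)\geq\tfrac12(1-\omega e-e/L).
\]
If this is at most $at$, then $e(\omega+1/L)\geq a\omega-(a-1)=a-1$. The resulting lower bound on $e/e^\star$ tends to $(a-1)/\omega^2=a^2/\{4(a-1)\}$ as $L\to\infty$.
\end{proof}

\subsection{The exact price}

\begin{lemma}[Validity of the sorted contour]\label{lem:rank}
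Let $\pi$ be valid, and draw $Z\in\{0,\ldots,K-1\}$ with $\PP(Z=j\mid X,\pi)=\eta_{(j+1)}(X)$. Then $\EE[\alpha_{Z+1}\mathbf1_E]\geq\PP(E)^2/2$ for every event $E$.
\end{lemma}

\begin{proof}
Given $X$ and $\pi$, the probability of $\{\alpha_{Z+1}\leq t\}$ is $\sum_{j>|C_t|}\eta_{(j)}(X)$. This is at most $1-\eta(X)(C_t)$. Validity therefore gives $\PP(\alpha_{Z+1}\leq t)\leq t$, and
\[
 \EE[\alpha_{Z+1}\mathbf1_E]=\int_0^1\PP(E,\ \alpha_{Z+1}>t)\,dt\geq\int_0^1(\PP(E)-t)_+\,dt=\tfrac12\PP(E)^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
Let $\beta=1-q$ and $g=g_q$; normalisation does not affect the ratio. The upper bound follows from Theorem~\ref{thm:faithful} and \eqref{eq:upper2}, with $\hat f=\eta$ and $n\to\infty$. We prove the lower bound.

\emph{A chain of inputs.} Put $G_0=0$ and, for $j\geq1$,
\[
 G_j=g(j+1),\qquad w_j=G_j-G_{j-1},\qquad F_j=(G_1/G_j)^{1/2},\qquad d_j=F_j-F_{j+1}.
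\]
Take $K=L+1$. Let $X\in\{1,\ldots,L\}$ satisfy $\PP(X\geq j)=F_j$ for $j\leq L$. Let $\eta(x)$ give probability $1/2$ to the first label and $1/(2x)$ to each of the next $x$ labels. Then $\eta(1)\preceq\cdots\preceq\eta(L)$.

\emph{An efficient score.} Let $s$ equal $0$ on the first label, $x+W$ on the next $x$ labels, and $\infty$ elsewhere. Lemma~\ref{lem:benchmark} and symmetry give
\begin{equation}\label{eq:efficient}
 U_g^\star\leq J_s=\tfrac12\EE\bigl[G_X\mathbf1\{X+W\leq X_1+W_1\}\bigr]=\tfrac14\EE\min\{G_X,G_{X_1}\}=\tfrac14\sum_{j=1}^Lw_jF_j^2 .
\end{equation}

\emph{A bound for every faithful contour.} Let $\pi$ be valid and faithful, and take $Z$ from Lemma~\ref{lem:rank}. Put $c_0=0$ and, for $1\leq j\leq L$,
\[
 \nu_j=\PP(Z=j)=\EE\Bigl[\frac{\mathbf1\{X\geq j\}}{2X}\Bigr],\qquad c_j=\frac{w_jF_j}{\nu_j}.
\]
The function $a_j(x)=\EE[\alpha_{j+1}\mid X=x]$ is nondecreasing, and $1/(2x)$ is decreasing. Chebyshev's covariance inequality, conditionally on $\{X\geq j\}$, gives
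\[
 \EE[\alpha_{Z+1}\mathbf1\{Z=j\}]=\EE\Bigl[\frac{a_j(X)\mathbf1\{X\geq j\}}{2X}\Bigr]\leq\frac{\nu_j}{F_j}\,\EE[a_j(X)\mathbf1\{X\geq j\}]\leq\frac{\nu_j}{F_j}\,\EE\,\alpha_{j+1}.
\]
Multiply by $c_j$, sum over $j$, and apply Lemma~\ref{lem:rank} to the events $\{c_Z>u\}$:
\begin{equation}\label{eq:lower}
 \EE\,U_g(\pi)\geq\EE[c_Z\,\alpha_{Z+1}]\geq\frac12\int_0^\infty\PP(c_Z>u)^2\,du=\frac12\sum_{i,j=1}^L\min\{c_i,c_j\}\,\nu_i\nu_j .
\end{equation}

\emph{Asymptotics of the coefficients.} As $j\to\infty$, we have $w_j\sim j^{\beta-1}$. Also $G_j\sim j^\beta/\beta$ if $\beta>0$, and $G_j\sim\ln j$ if $\beta=0$. It follows that
\[
 d_j\sim\frac{F_jw_j}{2G_j},
\]
so $d_j/j$ is regularly varying with index $-2-\beta/2$. Karamata's theorem states that $\sum_{k\geq j}\phi(k)\sim j\phi(j)/(\kappa-1)$ when $\phi$ is regularly varying with index $-\kappa<-1$~\citep[Section~1.5.6]{bingham1987}. Hence
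\[
 \sum_{k\geq j}\frac{d_k}k\sim\frac{2d_j}{2+\beta}.
\]
The quantity $2\nu_j=\sum_{k=j}^{L-1}d_k/k+F_L/L$ differs from this infinite sum by at most $F_L/L$. Let $L'=\lfloor L/(\ln L)^2\rfloor$. Since $G_j/w_j=\mathcal O(j\ln(j+1))$ and $F_j\geq F_L$, we have $F_L/(Ld_j)=\mathcal O(1/\ln L)$ uniformly over $j\leq L'$.

Thus, for each $\varepsilon\in(0,1)$, there is $j_0$ such that for all large $L$ and all $j_0\leq j<L'$,
\[
 \nu_j\geq(1-\varepsilon)\frac{d_j}{2+\beta},\qquad c_j\geq(1-\varepsilon)\,2(2+\beta)G_j .
\]

\emph{The ratio.} Restrict \eqref{eq:lower} to these indices and use $\min\{G_i,G_j\}=\sum_{k\leq\min\{i,j\}}w_k$:
\[
 \EE\,U_g(\pi)\geq\frac{(1-\varepsilon)^3}{2+\beta}\sum_{j_0\leq i,j<L'}\min\{G_i,G_j\}\,d_id_j\geq\frac{(1-\varepsilon)^3}{2+\beta}\sum_{k=j_0}^{L'-1}w_k(F_k-F_{L'})^2 .
\]
The cross term in the square is bounded, because
\[
 \sum_{k\leq L'}w_kF_kF_{L'}=G_1G_{L'}^{-1/2}\sum_{k\leq L'}w_kG_k^{-1/2}\leq2G_1 .
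\]
Since $G_{k-1}/G_k\to1$, we have $\sum_{k\leq m}w_kF_k^2=G_1\sum_{k\leq m}w_k/G_k\sim G_1\ln G_m$ as $m\to\infty$. Moreover, $\ln G_{L'}\sim\ln G_L\to\infty$.

Our lower bound, which does not depend on $\pi$, is therefore asymptotic to $(1-\varepsilon)^3G_1\ln G_L/(2+\beta)$. The right side of \eqref{eq:efficient} is asymptotic to $\frac14G_1\ln G_L$. Letting $L\to\infty$ and then $\varepsilon\to0$ shows that the supremum is at least $4/(2+\beta)=4/(3-q)$.
\end{proof}

\subsection{Other notions of adaptivity}

\begin{proof}[Proof of Proposition~\ref{prop:stronger}]
We use the unnormalised penalty $g=g_0$. In both examples $Y$ is not a function of $X$, so $U_g^\star>0$.

\emph{Conditional validity.} Let $\eta(X)=(\frac12,\frac12)$ with probability $\varepsilon$, and $\eta(X)=(1,0)$ otherwise. Apply Lemma~\ref{lem:rank} conditionally on the first input, with $E=\{Z=1\}$. This shows that the conditional mean of $\alpha_2$ is at least $1/4$, so $\EE\,U_g\geq\varepsilon/4$.

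Now give the first label score $0$. Give the second label score $W$ at the first input and $\infty$ at the other. This score has $J_s=\varepsilon^2/4$, so $U_g^\star\leq\varepsilon^2/4$.

\emph{A complete ranking.} Let $X$ be uniform on $\{1,\ldots,r\}$. At input $i$, give probability $1-4^{-i}$ to the first label and $16^{-i}$ to each of the next $4^i$ labels. The score that equals $0$ on the first label, $i+W$ on the next $4^i$ labels and $\infty$ elsewhere shows that
\[
 U_g^\star\leq\sum_{i=1}^r\frac{4^i}{r^2}\Bigl(\frac{4^{-i}}2+\sum_{i'>i}4^{-i'}\Bigr)\leq\frac1r .
\]

For a valid contour, apply Lemma~\ref{lem:rank} to $E=\{X=i,\ Z>4^i/2\}$, which has probability $4^{-i}/(2r)$. Given $X$, the variable $Z$ is independent of the contour. Hence, for $j\leq4^i/2$,
\[
 \EE[\alpha_{j+1}\mid X=i]\geq\EE[\alpha_{Z+1}\mid E]\geq\frac{4^{-i}}{4r}.
\]
The block $4^i/4<j\leq4^i/2$ thus contributes at least $1/(16r)$ to the mean summary at input $i$. By assumption, it contributes at least as much at every input whose value of $\Phi$ is at least that of input $i$.

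These blocks are disjoint for different $i$. The input in position $m$ of an ordering by increasing $\Phi$ therefore has mean summary at least $m/(16r)$. Averaging over $m$ gives $\EE\,U_g\geq1/32\geq(r/32)\,U_g^\star$.
\end{proof}

\section{REGRESSION: VOLUMES AND THEIR EFFICIENCY}

\begin{proof}[Proof of Theorem~\ref{thm:regression}]
\emph{The regions.} Fix a density $f$ with decreasing rearrangement $f^*$. Then $R_f(z)=\int_z^\infty f^*$ is continuous, convex and nonincreasing, and tends to zero.

The order that defines $\rho_f$ has null ties, and its initial segments within $\{f>0\}$ have finite volume. Hence $\rho_f$ maps Lebesgue measure on $\{f>0\}$ to Lebesgue measure on $(0,\vol\{f>0\})$, and $f=f^*\circ\rho_f$ almost everywhere on this set. This is Ryff's construction~\citep[Chapter~2, Section~7]{bennett1988}. For finite $z\leq\vol\{f>0\}$, the set $\{f>0,\ \rho_f\leq z\}$ is therefore a highest density region with volume $z$ and missed mass $R_f(z)$.

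Put $v_f(\lambda)=h_f(\lambda)^{1/\beta}$. We have $h_f(\lambda)\leq\lambda$ and $v_f(\lambda)\leq\vol\{f>0\}$. As in Proposition~\ref{prop:sets}, rearranging \eqref{eq:regscore} gives, for $\lambda\in[0,\infty)$,
\[
 \{y:s(x,y)\leq\lambda\}=\{y:f(y)>0,\ \rho_f(y)\leq v_f(\lambda)\}.
\]
This region has penalty $\vol^\beta=h_f(\lambda)$ and missed mass $R_f(v_f(\lambda))$. Since $f\preceq f'$ implies $h_f\leq h_{f'}$, part (i) follows from \eqref{eq:cuts}.

\emph{Efficiency over all levels.} If $Y\sim f$, then almost surely $f(Y)>0$ and $R_f(\rho_f(Y))>0$, so the score is finite. Define $H$, $N$, $A$, $D_s$ and $J_s$ as before, with $\vol(C)^\beta$ in place of $g(|C|)$.

The proof of Lemma~\ref{lem:benchmark} again gives $D_{s'}\geq N$ and the first identity in \eqref{eq:finite} for every score $s'$. Summing that identity over $l$ gives
\[
 \EE\,V'_\beta(X)=\frac n{n+1}J_{s'}\geq\frac n{n+1}A .
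\]
If $A=\infty$, the claimed comparison is trivial, so assume that $A<\infty$.

The proof of Lemma~\ref{lem:key} applies on $[0,\infty)$ with $g(z)=z^\beta$. The minima, and the smallest and largest minimisers, exist because $g$ is continuous and tends to infinity. Integrality of $z_\pm$ was needed only to invoke \eqref{eq:exponent}, which now holds for all real endpoints by \eqref{eq:power}. The first step in the proof of Theorem~\ref{thm:upper} then gives $J_s\leq4A/(2+\beta)$, which proves the comparison.

For the score $s'(x,y)=\|y\|$, we have $J_{s'}=\omega_d^\beta\,\EE\|Y\|^{d\beta}$, where $\omega_d$ is the volume of the unit ball. This proves the finiteness claim.

\emph{A fixed level.} For $\beta=1$, pointwise minimisation gives $h_f(\lambda)=\int\min\{1,\lambda f\}$. Among functions with values in $[0,1]$ and a given integral, the indicator of a highest density region captures the most mass. Hence $R_f(v_f(\lambda))\leq\int f(1-\lambda f)_+$. The proof of Theorem~\ref{thm:level} now applies with integrals over $y$ in place of sums over $j\geq2$.
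\end{proof}

\end{document}
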